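\documentclass[12pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\col}{\mathsf{col}}
\newcommand{\target}{\mathsf{target}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\rot}{\mathsf{rot}}
\newcommand{\swap}{\mathsf{swap}}
\newcommand{\del}{\mathsf{del}}
\newcommand{\cpy}{\mathsf{copy}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\Del}{\mathrm{Del}}
\newcommand{\Copy}{\mathrm{Copy}}
\newcommand{\Move}{\mathrm{Move}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\Wait}{\mathrm{Wait}}
\newcommand{\Spread}{\mathrm{Spread}}
\newcommand{\Gather}{\mathrm{Gather}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
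\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{State Complexity of Chromatic Memory\\ for Subgame-Optimal Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a game on an edge-colored graph, a finite-memory strategy is \emph{chromatic} if its memory is updated from colors alone. Kozachinskiy showed that, in a deterministic turn-based arena with $n$ nodes, a winning strategy with $q$ states can be replaced by a chromatic one with $(q+1)^n$ states, and that $(qn+1)^n$ states suffice for preference relations. These conversions preserve what a strategy guarantees at the start of a play. We ask whether they can be improved to preserve \emph{subgame optimality}, the property of winning after every history after which it is possible to win.

We show that this cannot be done within these bounds. For every $n\ge 2$ we construct an arena with $4n+3$ nodes and $8$ colors, and an $\omega$-regular winning condition depending on $n$, such that some $2$-state strategy is subgame-optimal, while every subgame-optimal chromatic strategy has at least $(32/27)^{n(n-1)}$ states. The exponent has the right order. For any winning condition or preference relation, we convert a subgame-optimal $q$-state strategy in an $n$-node arena into a subgame-optimal chromatic strategy with $q^n2^{O(n^2)}$ states. For $q\ge2$, the worst-case cost of the conversion is $2^{\Theta(n^2+n\log q)}$ states.
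\end{abstract}

\section{Introduction}

This paper is about deterministic turn-based games of infinite duration on finite graphs. Two players, Player 0 and Player 1, move along the edges of a directed graph called an \emph{arena}. Each node belongs to one of them, and its owner selects the next edge. Edges carry colors from a set $C$. Player 0 wins if the infinite sequence of colors produced by the play belongs to a given set $W\subseteq C^\omega$, the \emph{winning condition}.

A finite-memory strategy runs a finite automaton alongside the play and chooses its moves from the current node and the current state of the automaton. In general the automaton reads the edges of the play. If it reads only their colors, the strategy is called \emph{chromatic}. Chromatic memory is better understood than general memory (see, e.g.,~\cite{BLORV}), so it is useful to know what is lost by restricting to it.

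For winning from a starting node, only succinctness is lost. Le Roux~\cite{LeRoux} proved that a winning $q$-state strategy in an $n$-node arena can be made chromatic using $2^{q(n^2+1)}$ states. Kozachinskiy~\cite{Koz} lowered this to $(q+1)^n$ and gave arenas with $n+3$ nodes in which $q^n$ states are necessary. He also treated preference relations, where $(qn+1)^n$ states suffice to do at least as well as the original strategy from every starting node. Thus, for fixed $q$, the conversion costs $\Theta(n)$ bits of memory for winning conditions and $O(n\log n)$ bits for preference relations. We determine what happens when ``from every starting node'' is strengthened to ``after every history''.

\subsection{Subgame-optimal strategies}

Suppose that Player 0 starts in a losing node, and later Player 1 makes a mistake that allows Player 0 to win. A strategy that is optimal from every starting node need not take this opportunity. It also need not recover after an unintended move of Player 0. A strategy is \emph{subgame-optimal}, or subgame perfect, if it does both: it wins after every finite path after which some strategy wins.

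Assume that an arena with $n$ nodes has a subgame-optimal strategy with $q$ states. Does it have a subgame-optimal chromatic strategy with finitely many states, and if so, with how many? The conversions of~\cite{LeRoux,Koz} do not answer even the first question. The set of histories after which Player 0 can win need not be regular, so a finite automaton cannot in general tell when it has to start playing well.

\subsection{Examples}
\label{subsec:examples}

Our first example shows where the construction of~\cite{Koz} breaks. For every node, that construction stores the state of the original strategy after some path that leads to this node and has the colors seen so far. When several paths compete, it takes any of them.

Let Player 1 own $s$ and Player 0 own $t$, and take the edges $(s,a,s)$, $(s,a,t)$, $(t,a,t)$, $(t,b,t)$. Player 0 wins if the color $b$ occurs. Let $S_1$ play $a$ immediately after arriving from $s$, and $b$ otherwise. This strategy is subgame-optimal. On reading $a$, the construction may refresh the state stored for $t$ using the edge from $s$. If it always does so, it always believes that the play has just arrived in $t$, and it plays $a$ forever. The sequence $a^\omega$ is indeed produced by a play with $S_1$, but that play stays in $s$, where $S_1$ promises nothing. So the choice between competing paths matters.

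Our second example shows why we must assume that the original strategy is subgame-optimal. Let Player 0 own only the node $t$, and take the edges
\[(u,a,u),\quad (u,b,v_h),\quad (v_h,b,t),\quad (t,h,z),\quad (z,a,z)\qquad (h=0,1).\]
Let $W$ consist of the sequences $a^kbb\,h\,a^\omega$ in which $h=1$ exactly when $k$ is a square. Let $S_1$ play $h$ after coming through $v_h$. For each $k$, it wins after one of the two paths colored $a^kbb$. A chromatic finite-memory strategy that wins after all these paths would give a finite automaton recognizing squares in unary. Hence we cannot hope to match an \emph{arbitrary} strategy after every history.

\subsection{Our contribution}

\textbf{The lower bound.} We construct arenas with $O(n)$ nodes in which $2$ states of general memory suffice for subgame optimality, but $2^{\Omega(n^2)}$ states of chromatic memory are necessary. Therefore neither $(q+1)^n$ nor $(qn+1)^n$ remains valid for subgame-optimal strategies. The arenas have $8$ colors and a single node of Player 0, and the winning conditions are $\omega$-regular. The bound holds even if the chromatic strategy only has to exploit the mistakes that Player 1 makes before the first move of Player 0.

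\textbf{The upper bound.} We show that every $q$-state strategy $S_1$ in an $n$-node arena can be converted into a chromatic strategy $S_2$ with $q^n2^{O(n^2)}$ states, which is subgame-optimal for every winning condition and every preference relation for which $S_1$ is. We are not aware of any earlier finite bound for this problem.

Together with a variant of the lower bound of~\cite{Koz}, these results determine the worst-case number of bits up to a constant factor. For $q\ge 2$, it is $\Theta(n^2+n\log q)$.

\subsection{Other related works and open problems}

The distinction between general and chromatic memory is due to Kopczy\'nski~\cite{Kop}. Casares~\cite{Casares} showed that they can differ for Muller conditions, and Casares, Colcombet and Lehtinen~\cite{CCL} obtained a gap exponential in the number of colors. Kozachinskiy~\cite{KozInf} gave a condition over finitely many colors with constant general memory and unbounded chromatic memory. Casares and Ohlmann~\cite{CO} characterized variants of both measures over infinite arenas. These works concern winning from a starting node.

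Subgame perfection has been combined with chromatic memory before. Le Roux, Pauly and Randour~\cite{LPR} use a strong form of it in their study of Boolean combinations of winning conditions. Bouyer, Oualhadj, Randour and Vandenhove~\cite{BORV} show that if pure strategies with arena-independent chromatic memory suffice to play optimally, then such strategies also suffice for subgame perfection. Their hypothesis concerns a whole class of arenas. Ours concerns one strategy in one arena, and its memory is not chromatic.

Several of our ingredients come from elsewhere. Storing one virtual history per node and applying K\H{o}nig's lemma is the method of~\cite{Koz}, which builds on~\cite{LeRoux}. Our rule for choosing these histories is inspired by the breakpoint construction~\cite{MH} and by Safra trees~\cite{Safra}. Tracking reachability from several past moments also appears in population control~\cite{BDGGG}. The winning condition in our lower bound resembles the co-B\"uchi languages of Kuperberg and Skrzypczak~\cite{KS}, and the counting step uses the Sauer--Shelah lemma~\cite{Sauer,Shelah}.

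We leave the constant in the exponent open. For fixed $q\ge 2$ and $n$ nodes, our bounds on the number of bits are $(0.015-o(1))n^2$ and $(2+o(1))n^2$. Also, as in~\cite{Koz}, the winning condition in our lower bound depends on $n$. We do not know whether a single condition can have subgame-optimal strategies with polynomially many states in all arenas and still require $2^{\Omega(n^2)}$ chromatic states.

\medskip

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:exact} states the results and outlines the arguments. Sections~\ref{sec:upper}--\ref{sec:q} contain the proofs.

\section{Preliminaries}
\label{sec:prelim}

We mostly use the notation of~\cite{Koz}, and we write $[n]=\{1,\ldots,n\}$.

\subsection{Arenas and strategies}

An \emph{arena} over a set of colors $C$ is a tuple $\langle V,V_0,V_1,E\rangle$. Here $V=V_0\sqcup V_1$ is a finite set of nodes, $E\subseteq V\times C\times V$ is a finite set of edges, and every node has an outgoing edge. Player $i$ owns the nodes of $V_i$. A \emph{path} is a finite or infinite sequence of consecutive edges. It may start anywhere, and every node has its own path of length $0$. The \emph{coloring} $\col(p)$ of a path $p$ is the sequence of colors of its edges. If $p$ is finite, $\target(p)$ is its last node.

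A \emph{strategy} $S$ (always of Player 0) assigns to every finite path $p$ with $\target(p)\in V_0$ an edge $S(p)$ leaving $\target(p)$. An infinite path $P$ with a prefix $p$ \emph{follows $S$ after $p$} if $e=S(p')$ for every prefix $p'e$ of $P$ with $|p'|\ge|p|$ and $\target(p')\in V_0$. We let $\col(S,p)$ be the set of colorings of all such $P$. These colorings include the prefix $\col(p)$.

\subsection{Winning conditions and preference relations}

\begin{definition}
Let $W\subseteq C^\omega$. A strategy $S$ \textbf{wins after} a finite path $p$ if $\col(S,p)\subseteq W$. The path $p$ is \textbf{winning} if some strategy wins after it. A strategy is \textbf{subgame-optimal} w.r.t.~$W$ if it wins after every winning path.
\end{definition}

Whether $p$ is winning depends only on $\col(p)$ and $\target(p)$. Indeed, suppose that $p'$ has the same coloring and the same last node as $p$, and that $S$ wins after $p$. Then any strategy $S'$ with $S'(p'r)=S(pr)$ for all continuations $r$ wins after $p'$.

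A \emph{preference relation} is a total preorder $\sqsubseteq$ on $C^\omega$, in which larger sequences are better for Player 0. A strategy $S$ is subgame-optimal w.r.t.~$\sqsubseteq$ if for every finite path $p$, every strategy $S'$ and every $\beta\in\col(S,p)$ there is $\alpha\in\col(S',p)$ with $\alpha\sqsubseteq\beta$.

\subsection{Memory structures}

A \emph{memory structure} is a triple $\langle M,m_{init},\delta\rangle$, where $M$ is a finite set of states, $m_{init}\in M$ and $\delta\colon M\times E\to M$. We extend $\delta$ to finite sequences of edges in the usual way. A strategy $S$ is a \emph{$q$-state strategy} if, for some memory structure with $|M|=q$, the move $S(p)$ depends only on $v=\target(p)$ and $m=\delta(m_{init},p)$. We then write this move as $S(v,m)$. If no path gives the pair $(v,m)$, then $S(v,m)$ is an arbitrary edge leaving $v$.

The memory structure and the strategy are \emph{chromatic} if $\delta(m,e)$ depends only on $m$ and the color of $e$. In this case we regard the memory structure as an automaton over $C$.

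\section{Exact Statements of the Results and Overviews of the Proofs}
\label{sec:exact}

We begin with the upper bound, which sets the target for the lower bound.

\begin{theorem}
\label{thm:upper}
For any arena with $n$ nodes and any $q$-state strategy $S_1$ in it, there is a chromatic strategy $S_2$ with at most $q^n\,n^{2n}\,4^{n^2}$ states such that, for every $W\subseteq C^\omega$, if $S_1$ is subgame-optimal w.r.t.~$W$, then so is $S_2$.
\end{theorem}

\begin{proof}[Overview of the proof]
For every node, $S_2$ stores the state of $S_1$ after some path to this node with the current coloring. At each step it extends these paths by choosing a \emph{parent} for every node. We need to ensure that from any infinite play one can reach an infinite chain of parents, using only moves that preserve the property of being winning.

To this end, every node records which nodes of an earlier snapshot can reach it. When all records agree, a new snapshot is taken. If this happens infinitely often, then the play can reach everything, including an infinite chain of parents. Otherwise the play eventually stays in a proper class of nodes with equal records, and we run the same procedure inside each class. The classes form a tree with fewer than $2n$ edges, and we store one subset of $V$ per edge.
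\end{proof}

Since $S_2$ does not depend on $W$, preference relations need no additional states.

\begin{corollary}
\label{cor:pref}
In Theorem~\ref{thm:upper}, if $S_1$ is subgame-optimal w.r.t.~a preference relation $\sqsubseteq$, then so is $S_2$.
\end{corollary}
\begin{proof}
It suffices to check that a strategy $S$ is subgame-optimal w.r.t.~$\sqsubseteq$ if and only if it is subgame-optimal w.r.t.~every upward-closed set $W$. For the forward direction, let $S'$ win after $p$ w.r.t.~such a $W$. Every element of $\col(S,p)$ lies above an element of $\col(S',p)\subseteq W$, so it belongs to $W$. For the converse, given $p$ and $S'$, take $W$ to be the upward closure of $\col(S',p)$.
\end{proof}

Our main result says that the quadratic exponent cannot be avoided.

\begin{theorem}
\label{thm:lower}
For every $n\ge2$ there are an arena with $4n+3$ nodes over $8$ colors, in which Player 0 owns a single node $t$, and an $\omega$-regular winning condition $W$ such that:
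\begin{description}
\item[\textup{(a)}] some $2$-state strategy is subgame-optimal w.r.t.~$W$;
\item[\textup{(b)}] every chromatic strategy that wins after all winning paths avoiding $t$ has at least $(32/27)^{n(n-1)}$ states. In particular, this holds for every subgame-optimal chromatic strategy.
\end{description}
\end{theorem}

\begin{proof}[Overview of the proof]
Think of all paths with the current coloring as tokens moving through registers. Colors move, copy and delete tokens. At $t$, Player 0 is asked from which of two registers the token came. General memory knows the answer. A chromatic strategy gives both tokens the same answer, so it lies for one of them. The winning condition selects a token in a way that a small automaton cannot notice, and requires an infinite line of its descendants with finitely many lies.

We play in rounds, using registers $s,x_1,\ldots,x_n$. In each round the strategy has to lie either for $s$ or for all the $x_i$. If from some point on it always lies for $s$, we select $s$. Otherwise we need a token that stays among the $x_i$ forever and is never copied to $s$. The difficulty is that a round with a lie for $s$ copies some $x_j$ to $s$, and the strategy chooses $j$. So it could go through the tokens one at a time. To prevent this, after each round we spread the other $n-1$ tokens over $3n$ registers according to a Boolean matrix. A small automaton forgets much of some row of this matrix. By the Sauer--Shelah lemma, the corresponding token can then be gathered into any of $x_1,\ldots,x_n$ without the automaton knowing which.
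\end{proof}

For the dependence on $q$ we adapt the lower bound of~\cite{Koz}.

\begin{proposition}
\label{prop:q}
For all $n,q\ge1$ there are an arena with $n+2$ nodes and a winning condition for which some $q$-state strategy is subgame-optimal and every subgame-optimal chromatic strategy has at least $q^n$ states.
\end{proposition}

Let $\SC(n,q)$ be the least $Q$ with the following property: for every arena with at most $n$ nodes and every winning condition, if some $q$-state strategy is subgame-optimal, then so is some chromatic strategy with at most $Q$ states.

\begin{corollary}
Uniformly for $n\ge11$ and $q\ge2$, we have $\log_2\SC(n,q)=\Theta(n^2+n\log q)$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Theorem~\ref{thm:lower} with the parameter $\lfloor(n-3)/4\rfloor$ gives $\log_2\SC(n,q)=\Omega(n^2)$, since a $2$-state strategy is also a $q$-state strategy. Proposition~\ref{prop:q} gives $\log_2\SC(n,q)\ge(n-2)\log_2q$.
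\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\label{sec:upper}

\subsection{Labelings}

A \emph{labeling} $g$ of a set $X\subseteq V$ assigns to each $v\in X$ a tuple $(g_1(v),\ldots,g_n(v))$ of subsets of $V$. We write $g_{<k}(v)$ for the first $k-1$ entries. For $k\in[n+1]$, the \emph{$k$-cell} of $v$ is the set $\{v'\in X\mid g_{<k}(v')=g_{<k}(v)\}$. In particular, the $1$-cell is $X$.

The \emph{level} $\lev(v)$ of $v$ in $g$ is the least $k\in[n]$ such that $g_k$ is constant on the $k$-cell of $v$. It exists, since otherwise the $n+1$ cells of $v$ would form a strictly decreasing chain of non-empty subsets of $V$. The \emph{reset} of $g$ is the labeling $\ell$ of $X$ given by
\[\ell_k(v)=\begin{cases}g_k(v)&\text{if }k<\lev(v),\\ \{v\}&\text{if }k\ge\lev(v).\end{cases}\]

\begin{lemma}
\label{lem:reset}
Let $\ell$ be the reset of $g$, let $v\in X$, and let $k\le\lev(v)$. Then $v$ has the same $k$-cell $O$ in $g$ and in $\ell$, and $\ell_{<k}=g_{<k}$ on $O$. Moreover:
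\begin{description}
\item[\textup{(a)}] if $k<\lev(v)$, then $\ell_k=g_k$ on $O$, and this function is not constant on $O$;
\item[\textup{(b)}] if $k=\lev(v)$, then $g_k$ is constant on $O$, and $\ell_k(v')=\{v'\}$ for all $v'\in O$.
\end{description}
\end{lemma}
\begin{proof}
We use induction on $k$. Assume that the two $k$-cells of $v$ are the same set $O$, which is true for $k=1$. In $g$, every $v'\in O$ has the same $j$-cell as $v$ for all $j\le k$. Hence $\lev(v')\ge k$, with equality if and only if $\lev(v)=k$. This gives all the assertions about the values on $O$. If $k<\lev(v)$, then (a) shows that the two $(k+1)$-cells of $v$ also coincide.
\end{proof}

\begin{lemma}
\label{lem:count}
At most $n^{2n}4^{n^2}$ labelings of subsets of $V$ are resets.
\end{lemma}
\begin{proof}
Let $\ell$ be the reset of a labeling $g$ of $X$. Take $k\in[n]$, and let $O$ be the $k$-cell of a node $v$ in $\ell$. By Lemma~\ref{lem:reset}, if $k\le\lev(v)$, then $\ell_k$ is not constant on $O$, unless $k=\lev(v)$ and $O=\{v\}$. If $k>\lev(v)$, then $O=\{v\}$ by part (b). Consequently, a $k$-cell with at least two nodes splits into at least two $(k+1)$-cells, and if $\{v\}$ is a $k$-cell, then $\ell_j(v)=\{v\}$ for all $j\ge k$.

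So there are $n+1$ resets with $|X|\le1$. For $|X|\ge2$, the distinct cells of $\ell$ form a rooted tree under inclusion. Its leaves are the singletons, and each inner vertex has at least two children. On the edge from a $k$-cell to its child, write the value of $\ell_k$ on the child. The resulting tree determines $\ell$.

The tree has at most $n-1$ inner vertices and at most $2n-2$ edges. Name the inner vertices by elements of $[n-1]$, with the root named $1$. To describe the tree, we specify, for each node of $V$ and each name other than $1$, either the name of its parent or that it is absent. This gives at most $n^{2n-2}$ trees, and each has at most $2^{n(2n-2)}$ choices of edge labels. Finally, $n^{2n-2}2^{n(2n-2)}+n+1\le n^{2n}4^{n^2}$.
\end{proof}

\subsection{The strategy}

Let $\langle M,m_{init},\delta\rangle$ be the memory structure of $S_1$. A state of $S_2$ is a triple $(X,f,\ell)$, where $X\subseteq V$, $f\colon X\to M$, and $\ell$ is a labeling of $X$ that is a reset. By Lemma~\ref{lem:count}, there are at most $q^nn^{2n}4^{n^2}$ states. Initially $X=V$, $f(v)=m_{init}$ and $\ell_k(v)=\{v\}$ for all $v$ and $k$. This $\ell$ is the reset of a constant labeling.

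In the state $(X,f,\ell)$, the move of $S_2$ from $v\in V_0\cap X$ is $S_1(v,f(v))$. From nodes outside $X$ it moves arbitrarily. An edge $e=(u,c,v)$ is \emph{active} in this state if $u\in X$ and either $u\in V_1$ or $e=S_1(u,f(u))$.

On reading a color $c$, the memory goes from $(X,f,\ell)$ to $(X',f',\ell')$, defined as follows. The set $X'$ consists of the endpoints of all $c$-colored edges leaving $X$, active or not. For $v\in X'$, let $I_1(v)$ be the set of all $u$ such that $(u,c,v)$ is an active edge. For $k=1,\ldots,n$, put
\begin{equation}
\label{eq:g}
g_k(v)=\bigcup_{u\in I_k(v)}\ell_k(u),\qquad I_{k+1}(v)=\{u\in I_k(v)\mid\ell_k(u)=g_k(v)\}.
\end{equation}
An empty union is $\varnothing$. Observe that
\begin{equation}
\label{eq:I}
I_k(v)=\{u\in I_1(v)\mid\ell_{<k}(u)=g_{<k}(v)\}.
\end{equation}
We let $\ell'$ be the reset of $g$.

Next we choose a \emph{parent} $u$ for each $v\in X'$. If some $g_k(v)$ is non-empty, take the largest such $k$ and choose $u\in I_k(v)$ with $\ell_k(u)\ne\varnothing$. Otherwise choose any $u\in X$ with $(u,c,v)\in E$. Ties are broken by a fixed order on $V$. We set $f'(v)=\delta(f(u),(u,c,v))$. The new state depends only on the old state and on $c$, so $S_2$ is chromatic.

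For \emph{every} $k\in[n]$, the parent $u$ of $v$ satisfies
\begin{equation}
\label{eq:parent}
g_k(v)\ne\varnothing\quad\Longrightarrow\quad u\in I_k(v)\ \text{ and }\ \ell_k(u)\ne\varnothing.
\end{equation}
For the largest $k$ with $g_k(v)\neq\varnothing$, this is the definition of $u$. For a smaller $k$, we have $u\in I_{k+1}(v)$, so $u\in I_k(v)$ and $\ell_k(u)=g_k(v)$.

\subsection{Correctness}

Fix a sequence $\alpha=c_1c_2\ldots\in C^\omega$. Let $(X^i,f^i,\ell^i)$ be the state of $S_2$ after $c_1\ldots c_i$. For $i\ge1$, let $g^i$ be the labeling \eqref{eq:g} computed at step $i$, so that $\ell^i$ is the reset of $g^i$.

By induction on $i$, the set $X^i$ consists of the last nodes of all paths colored $c_1\ldots c_i$. Tracing parents back from $v\in X^i$ gives one such path $\pi(i,v)$, which ends in $v$ and satisfies
\begin{equation}
\label{eq:virtual}
\delta(m_{init},\pi(i,v))=f^i(v).
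\end{equation}

Consider the infinite graph $G$ whose vertices are the pairs $(i,v)$ with $v\in X^i$. It has an \emph{arc} from $(i-1,u)$ to $(i,v)$ if $(u,c_i,v)$ is an active edge in the state $(X^{i-1},f^{i-1},\ell^{i-1})$. This arc is a \emph{parent arc} if, in addition, $u$ is the parent of $v$ at step $i$. To avoid confusion with the arena, we call paths in $G$ \emph{walks}.

\begin{lemma}
\label{lem:key}
If an infinite walk starts at a vertex $x$ of $G$, then some vertex reachable from $x$ is the start of an infinite walk consisting of parent arcs.
\end{lemma}
\begin{proof}
Let the walk be $(i,v_i)$ for $i\ge i_0$. Let $k_i$ be the level of $v_i$ in $g^i$, and put $k=\liminf_ik_i$. For all large $i$ we have $k_i\ge k$, and hence $\ell^i_{<k}(v_i)=g^i_{<k}(v_i)$.

We first show that the tuple $\ell^i_{<k}(v_i)$ is eventually constant, one entry at a time. Let $j<k$, and assume that $\ell^i_{<j}(v_i)$ is eventually constant. For large $i$, we then have $\ell^i_{<j}(v_i)=g^{i+1}_{<j}(v_{i+1})$. By \eqref{eq:I}, this means that $v_i\in I_j(v_{i+1})$ at step $i+1$. Therefore
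\[\ell^i_j(v_i)\subseteq g^{i+1}_j(v_{i+1})=\ell^{i+1}_j(v_{i+1}).\]
An increasing sequence of subsets of $V$ stabilizes, so the $j$th entry is eventually constant too.

Choose $T>i_0$ and a tuple $\tau$ such that $k_i\ge k$ and $\ell^i_{<k}(v_i)=\tau$ for all $i\ge T$. For these $i$, Lemma~\ref{lem:reset} lets us define
\[O_i=\{v\in X^i\mid\ell^i_{<k}(v)=\tau\}=\{v\in X^i\mid g^i_{<k}(v)=\tau\}.\]
By \eqref{eq:I}, for $i>T$ and $v\in O_i$, the set $I_k(v)$ at step $i$ consists exactly of those $u\in O_{i-1}$ for which there is an arc from $(i-1,u)$ to $(i,v)$.

Let $t_1<t_2<\ldots$ be all the moments $i\ge T$ with $k_i=k$. There are infinitely many of them. Fix $j\ge1$. By Lemma~\ref{lem:reset}, we have $\ell^{t_j}_k(u)=\{u\}$ for $u\in O_{t_j}$, and $\ell^i_k=g^i_k$ on $O_i$ for $t_j<i<t_{j+1}$. Induction on $i$ using \eqref{eq:g} now gives the following description. For $t_j<i\le t_{j+1}$ and $v\in O_i$, the set $g^i_k(v)$ consists of all $u\in O_{t_j}$ such that some walk from $(t_j,u)$ to $(i,v)$ stays within the sets $O_{t_j},\ldots,O_i$.

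In particular, $v_{t_j}\in g^{t_{j+1}}_k(v_{t_{j+1}})$. By Lemma~\ref{lem:reset}(b), the function $g^{t_{j+1}}_k$ is constant on $O_{t_{j+1}}$. So $v_{t_j}\in g^{t_{j+1}}_k(v)$ for \emph{every} $v\in O_{t_{j+1}}$. This has two consequences for each such $v$:
\begin{description}
\item[\textup{(i)}] the vertex $(t_{j+1},v)$ is reachable from $(t_j,v_{t_j})$;
\item[\textup{(ii)}] the vertex $(t_{j+1},v)$ is reachable by parent arcs from some $(t_j,u)$ with $u\in O_{t_j}$.
\end{description}
Statement (i) is immediate from the description above. For (ii), suppose that $t_j<i\le t_{j+1}$, $v'\in O_i$ and $g^i_k(v')\ne\varnothing$. By \eqref{eq:parent}, the parent $u'$ of $v'$ lies in $I_k(v')$. So $u'\in O_{i-1}$, and there is a parent arc from $(i-1,u')$ to $(i,v')$. Also $\ell^{i-1}_k(u')\ne\varnothing$, which means that $g^{i-1}_k(u')\ne\varnothing$ if $i-1>t_j$. We can thus go back from $(t_{j+1},v)$ to the moment $t_j$.

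Applying (ii) repeatedly, we get arbitrarily long walks of parent arcs that start in the finite set $\{t_2\}\times O_{t_2}$. By K\H{o}nig's lemma, some vertex of this set starts an infinite walk of parent arcs. By (i), this vertex is reachable from $(t_1,v_{t_1})$, and hence from $x$.
\end{proof}

Now assume that $S_1$ is subgame-optimal w.r.t.~$W$. Let $p$ be a winning path, and let $P$ follow $S_2$ after $p$. We have to show that $\alpha=\col(P)$ belongs to $W$. Build the graph $G$ for this $\alpha$.

Call a vertex $(i,v)$ \emph{winning} if the path $\pi(i,v)$ is winning. Arcs from winning vertices lead to winning vertices. To see this, take an arc from a winning vertex $(i-1,u)$ to $(i,v)$, and put $e=(u,c_i,v)$. The strategy $S_1$ wins after $\pi(i-1,u)$. Since $e$ is active, \eqref{eq:virtual} shows that it is either a move of Player 1 or the move of $S_1$ after $\pi(i-1,u)$. Hence $S_1$ wins after $\pi(i-1,u)e$. This path has the same coloring and the same last node as $\pi(i,v)$, so $(i,v)$ is winning.

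The vertex $x=(|p|,\target(p))$ is winning because $p$ is. After $i$ steps, $P$ is in a node of $X^i$. So, by the definition of $S_2$, all edges of $P$ after $p$ are active, and they give an infinite walk from $x$. By Lemma~\ref{lem:key}, some winning vertex $(i,v)$ starts an infinite walk of parent arcs. Append the edges of this walk to $\pi(i,v)$, and call the resulting path $P_1$.

The coloring of $P_1$ is $\alpha$. Each of its prefixes of length $j\ge i$ has the form $\pi(j,v')$, and the edge that comes next is active. By \eqref{eq:virtual}, $P_1$ follows $S_1$ after the winning path $\pi(i,v)$. Hence $\alpha\in W$, and the theorem is proved.

\medskip

\noindent\textbf{Remark.} If $W$ is topologically closed (a safety condition), the labelings are not needed. With arbitrary parents, it is still true that the part of $P$ after $p$ visits only winning vertices. So every prefix of $\alpha$ extends to an element of $W$, and $\alpha\in W$. Thus $(q+1)^n$ states suffice in this case, and Theorem~\ref{thm:lower} cannot hold for safety conditions when $n$ is large.

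\section{Proof of Theorem \ref{thm:lower}}
\label{sec:lower}

\subsection{The arena and the winning condition}

The nodes are $u$, $t$ and the \emph{registers} $1,2,\ldots,4n+1$. Player 0 owns only $t$. The node $u$ has a loop of each color, and the remaining edges are as follows.

\begin{center}
\begin{tabular}{l|l}
color & edges\\ \hline
$\rot$ & $i\to i+1$ for $i\le4n$, and $4n+1\to1$\\
$\swap$ & $1\to2$, $2\to1$, and loops at all other registers\\
$\del$ & loops at all registers except $1$\\
$\cpy$ & loops at all registers, and $1\to2$\\
$\wait$ & loops at all registers, and $u\to1$\\
$\ask$ & loops at all registers, $1\to t$ and $2\to t$\\
$\ans_1$, $\ans_2$ & loops at all registers except $3$, and $t\to3$
\end{tabular}
\end{center}

A \emph{lie} in a path is an edge $(h,\ask,t)$ followed by the edge $(t,\ans_{h'},3)$ with $h'\ne h$. Let $S_1$ be the strategy that remembers from which register $h\in\{1,2\}$ the play last entered $t$ and answers $\ans_h$. It has $2$ states, and it never lies.

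Put $L=\lceil(32/27)^{n(n-1)}\rceil$.

\begin{definition}
The set $W$ consists of all sequences that can be written as $w\,\wait^L\beta$ so that some infinite path from register $1$ has coloring $\beta$ and contains finitely many lies.
\end{definition}

A nondeterministic B\"uchi automaton can guess the factorization, the path and a moment after its last lie. So $W$ is $\omega$-regular.

We need some words that act on arbitrary registers. The colors $\rot$ and $\swap$ generate all permutations of the registers. For distinct registers $a,b,c$, fix non-empty words $\rho$ and $\bar\rho$ over $\{\rot,\swap\}$ such that $\rho$ moves $a,b,c$ to $1,2,3$ and $\bar\rho$ induces the inverse permutation. If a word below has fewer than three arguments, we choose the missing ones arbitrarily. Define
\begin{align*}
\Del(a)&=\rho\,\del\,\bar\rho, & \Move(a,b)&=\Del(b)\,\Copy(a,b)\,\Del(a),\\
\Copy(a,b)&=\rho\,\cpy\,\bar\rho, & \Test_h(a,b,c)&=\rho\,\ask\,\ans_h\,\bar\rho.
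\end{align*}
The next table lists all paths that start in a register and have one of these colorings. Here $d\leadsto d'$ stands for a path from $d$ to $d'$.

\begin{center}
\begin{tabular}{l|l}
coloring & paths\\ \hline
$\Del(a)$ & $d\leadsto d$ for $d\ne a$\\
$\Copy(a,b)$ & $d\leadsto d$ for all $d$, and $a\leadsto b$\\
$\Move(a,b)$ & $d\leadsto d$ for $d\notin\{a,b\}$, and $a\leadsto b$\\
$\Test_h(a,b,c)$ & $d\leadsto d$ for $d\ne c$, $a\leadsto c$ and $b\leadsto c$
\end{tabular}
\end{center}

Only the last two paths in this table visit $t$. The path $a\leadsto c$ contains a lie exactly when $h=2$, and the path $b\leadsto c$ contains a lie exactly when $h=1$.

For $w\in C^*$, let $Z(w)$ be the set of nodes $v$ for which there are a factorization $w=w_1\wait^Lw_2$ and a path from register $1$ to $v$ colored $w_2$. Note that $u\notin Z(w)$. The following lemma proves part (a) of the theorem.

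\begin{lemma}
\label{lem:winning}
A finite path $p$ is winning if and only if $\target(p)\in Z(\col(p))$. In this case $S_1$ wins after $p$.
\end{lemma}
\begin{proof}
Put $w=\col(p)$ and $v=\target(p)$. Suppose that $v\in Z(w)$, and take a path from $1$ to $v$ that witnesses this. Append to it any infinite continuation of $p$ that follows $S_1$. The continuation creates at most one lie, at the junction. So the whole coloring belongs to $W$, and $S_1$ wins after $p$.

Suppose now that $v\notin Z(w)$. If $v=t$, then every move of Player 0 has some color $\ans_h$ and leads to register $3$. No other node has an edge of this color to $3$, so $3\notin Z(w\,\ans_h)$. It therefore suffices to treat the case $v\ne t$.

Let $w'$ be the concatenation of the words $\Del(a)$ over all registers $a\ne v$. Player 1 has a path from $v$ that is colored $w'\rot^\omega$ and avoids $t$. On the other hand, $Z(w)$ contains only registers other than $v$ and possibly $t$, so no path colored $w'$ starts in $Z(w)$. Every factor $\wait^L$ of $ww'\rot^\omega$ lies within $w$. Hence a path witnessing $ww'\rot^\omega\in W$ would have to be in $Z(w)$ at the end of $w$ and continue with $w'$. This is impossible, so $p$ is not winning.
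\end{proof}

\subsection{What a small memory forgets}

For the rest of the section, let $S_2$ be a chromatic strategy with
\[Q<(32/27)^{n(n-1)}\]
states and transition function $\sigma\colon M\times C\to M$. We will find a winning path avoiding $t$ after which $S_2$ does not win. Give the registers new names $s,x_1,\ldots,x_n,y_1,\ldots,y_{3n}$ in any order.

We use the Sauer--Shelah lemma~\cite{Sauer,Shelah} in the following form. If a family $\mathcal F$ of subsets of $[N]$ has more than $\sum_{k<n}\binom Nk$ members, then there is an $n$-element set $D\subseteq[N]$ such that every subset of $D$ equals $F\cap D$ for some $F\in\mathcal F$.

Say that a word $w$ \emph{carries} a register $a$ to a register $b$ if some path from $a$ is colored $w$, and all such paths end in $b$.

\begin{lemma}
\label{lem:forget}
For every $z\in M$ and $j\in[n]$ there are $i\in[n]\setminus\{j\}$ and words $w_1,\ldots,w_n$ over $\{\rot,\swap,\del,\cpy\}$ such that:
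\begin{description}
\item[\textup{(a)}] $\sigma(z,w_1)=\ldots=\sigma(z,w_n)$;
\item[\textup{(b)}] for each $k\in[n]$, the word $w_k$ carries $x_i$ to $x_k$ and carries $s$ to $s$.
\end{description}
\end{lemma}
\begin{proof}
Put $J=[n]\setminus\{j\}$. For a tuple $A=(A_i)_{i\in J}$ of subsets of $[3n]$, let $\Spread(A)$ be the concatenation of the words $\Copy(x_i,y_l)$ over all $i\in J$ and $l\in A_i$, followed by $\Del(x_1)\ldots\Del(x_n)$. For $i\in J$, the paths from $x_i$ with this coloring end exactly in the registers $y_l$ with $l\in A_i$.

There are $8^{n(n-1)}$ tuples. So there is a set $\mathcal A$ of tuples on which $\sigma(z,\Spread(A))$ is constant and
\[|\mathcal A|\ge8^{n(n-1)}/Q>(27/4)^{n(n-1)}.\]
Put $\mathcal F_i=\{A_i\mid A\in\mathcal A\}$. Since $|\mathcal A|\le\prod_{i\in J}|\mathcal F_i|$, there is $i\in J$ with $|\mathcal F_i|>(27/4)^n$. On the other hand,
\[\sum_{k<n}\binom{3n}k\le2^n\sum_{k=0}^{3n}\binom{3n}k2^{-k}=2^n(3/2)^{3n}=(27/4)^n.\]
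The Sauer--Shelah lemma thus gives a set $D=\{l_1,\ldots,l_n\}$ of size $n$ and tuples $A^1,\ldots,A^n\in\mathcal A$ such that $A^k_i\cap D=\{l_k\}$ for every $k$. Define
\begin{align*}
\Gather&=\Copy(y_{l_1},x_1)\ldots\Copy(y_{l_n},x_n)\,\Del(y_1)\ldots\Del(y_{3n}),\\
w_k&=\Spread(A^k)\,\Gather.
\end{align*}
Part (a) holds because all the $A^k$ lie in $\mathcal A$ and $\Gather$ does not depend on $k$. The word $\Gather$ carries $y_{l_k}$ to $x_k$, and no path with this coloring starts in $y_l$ for $l\notin D$. Hence $w_k$ carries $x_i$ to $x_k$. Each of the words $\Copy$ and $\Del$ used here carries $s$ to $s$. This proves (b).
\end{proof}

\subsection{Defeating the strategy}

For a register $a$, put $\Wait(a)=\rho\,\wait^Q\,\bar\rho$, where $\rho$ moves $a$ to $1$ as before. This word carries every register to itself.

We construct a sequence $\alpha=\alpha_1\alpha_2\ldots$ in rounds, feeding it to the memory of $S_2$ as we go. The word $\alpha_r$ of round $r$ has four parts.

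\begin{enumerate}
\item \emph{Pause.} Write $\Wait(s)\,\Wait(x_1)\ldots\Wait(x_n)$.

\item \emph{Questions.} Write $\Test_{h_1}(s,x_1,y_1)\ldots\Test_{h_n}(s,x_n,y_n)$. The indices $h_i$ are chosen from left to right. If $z$ is the memory state just after the letter $\ask$ of the $i$th test, then $\ans_{h_i}$ is the color of the edge $S_2(t,z)$.

\item \emph{Commitment.} If $h_1=\ldots=h_n=1$, the round is of \emph{type I}. Then put $j=1$ and write $\Move(y_1,x_1)\ldots\Move(y_n,x_n)$. Otherwise the round is of \emph{type II}. Then choose $j$ with $h_j=2$ and write $\Move(y_j,s)$. In both cases, continue with $\Del(y_1)\ldots\Del(y_{3n})$.

\item \emph{Shuffle.} Apply Lemma~\ref{lem:forget} to the current memory state and to $j$. Let $i_r\ne j$ be the resulting index, and let $w_1,\ldots,w_n$ be the resulting words. Write $w_{i_{r+1}}$.
\end{enumerate}

The last part refers to the next round, but the definition is not circular. By Lemma~\ref{lem:forget}(a), the memory state at the start of round $r+1$ is the same whichever word $w_k$ is written. This state determines the first three parts of round $r+1$, and hence the index $i_{r+1}$.

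\begin{lemma}
\label{lem:round}
For every $r\ge1$ the following holds.
\begin{description}
\item[\textup{(a)}] The word $\alpha_r$ carries $x_{i_r}$ to $x_{i_{r+1}}$. If the round is of type I, every path from $x_{i_r}$ colored $\alpha_r$ contains a lie.
\item[\textup{(b)}] If the round is of type II, then $\alpha_r$ carries $s$ to $s$, and every path from $s$ colored $\alpha_r$ contains a lie.
\end{description}
\end{lemma}
\begin{proof}
(a) Put $i=i_r$. After the pause and the questions, there are two paths from $x_i$. One ends in $x_i$. The other ends in $y_i$, and it contains a lie if $h_i=1$. In a round of type I, the word $\Move(y_i,x_i)$ kills the first path and takes the second one, which contains a lie, to $x_i$. In a round of type II, we have $j\ne i$. So $\Move(y_j,s)$ affects neither path, and $\Del(y_i)$ kills the second one. In both cases the first three parts carry $x_i$ to $x_i$. The shuffle then carries $x_i$ to $x_{i_{r+1}}$.

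(b) After the pause and the questions, there is one path from $s$ to each of $s,y_1,\ldots,y_n$. The path to $y_j$ contains a lie, since $h_j=2$. The word $\Move(y_j,s)$ kills the path ending in $s$ and takes the path ending in $y_j$ to $s$. The deletions kill all the other paths. The shuffle carries $s$ to $s$.
\end{proof}

We now choose a round $r_0$ and a register $a$. If infinitely many rounds are of type I, take $r_0=1$ and $a=x_{i_1}$. Otherwise take $r_0$ such that all rounds from $r_0$ on are of type II, and take $a=s$. In both cases, by Lemma~\ref{lem:round}, some infinite path from $a$ is colored $\alpha_{r_0}\alpha_{r_0+1}\ldots$, and every such path contains infinitely many lies.

Write $\alpha=w\,\wait^Q\beta$, where the displayed block is the one inside $\Wait(a)$ in round $r_0$. The path from $a$ is uniquely determined up to the end of this block, and it spends the block in register $1$. Therefore:
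\begin{equation}
\label{eq:lies}
\parbox{0.8\textwidth}{some infinite path from register $1$ is colored $\beta$, and every such path contains infinitely many lies.}
\end{equation}

It remains to make this block visible to $W$ without making it visible to $S_2$. Put $N=Q+L\cdot Q!$ and $\alpha'=w\,\wait^N\beta$. Every map $\varphi$ from a $Q$-element set to itself satisfies $\varphi^{Q+Q!}=\varphi^Q$. Hence the memory of $S_2$ is in the same state after $w\,\wait^N$ as after $w\,\wait^Q$.

Let $p$ be the path that loops at $u$ with the coloring $w\,\wait^{N-1}$ and then takes the edge $(u,\wait,1)$. It avoids $t$. Since $N\ge L$, we have $1\in Z(\col(p))$, so $p$ is winning by Lemma~\ref{lem:winning}.

Extend $p$ by an infinite path from $1$ colored $\beta$, which exists by \eqref{eq:lies}. The resulting path follows $S_2$ after $p$. Indeed, it can be in $t$ only just after a letter $\ask$. The next letter of $\beta$ was chosen to be the color of the move of $S_2$ at that moment, and the two edges leaving $t$ have different colors. Thus $\alpha'\in\col(S_2,p)$.

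However, $\alpha'\notin W$. All maximal blocks of the letter $\wait$ in $\alpha$ have length $Q<L$. So every factor $\wait^L$ of $\alpha'$ lies within the enlarged block. A path that starts in register $1$ after such a factor stays there until the end of the block and then has coloring $\beta$. By \eqref{eq:lies}, it contains infinitely many lies.

Hence $S_2$ does not win after $p$. This proves part (b) of the theorem.

\section{Proof of Proposition \ref{prop:q}}
\label{sec:q}

We use the idea of the rotating cycle from~\cite{Koz}. The nodes are $v_0,\ldots,v_{n-1},t,z$, and Player 0 owns only $t$. The edges are
\[(v_i,a,v_{(i+1)\bmod n}),\quad(v_i,b,v_i),\quad(v_0,\#,t),\quad(t,0,z),\quad(t,1,z),\quad(z,a,z).\]
For every $w\in\{a,b\}^*$, exactly one path is colored $w\#$. Let $\gamma(w)$ be the number of times this path uses the edge $(v_0,b,v_0)$, taken modulo $q$. Equivalently, $\gamma(w)$ counts modulo $q$ those occurrences of $b$ in $w$ for which the number of later occurrences of $a$ is divisible by $n$.

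Call the word $w\#0$ \emph{forbidden} if $\gamma(w)\ne0$, and call $w\#1$ forbidden if $\gamma(w)=0$. Let $W$ be the set of sequences without a forbidden prefix. Let $S_1$ count the uses of $(v_0,b,v_0)$ modulo $q$ and play $0$ exactly when the counter is $0$. This $q$-state strategy wins after every path whose coloring has no forbidden prefix. No other path is winning, so $S_1$ is subgame-optimal.

Now let $S_2$ be a subgame-optimal chromatic strategy. After the path colored $w\#$, it must play $0$ exactly when $\gamma(w)=0$. For $\kappa=(k_0,\ldots,k_{n-1})\in\{0,\ldots,q-1\}^n$, put
\[w_\kappa=b^{k_0}a\,b^{k_1}a\ldots b^{k_{n-1}}a.\]
For $0\le i<n$ and $r\ge0$, we have $\gamma(w_\kappa a^ib^r)\equiv k_i+r\pmod q$. If $\kappa$ and $\kappa'$ differ in coordinate $i$, choose $r$ with $k_i+r\equiv0\pmod q$. Then $S_2$ must play differently after $w_\kappa a^ib^r\#$ and after $w_{\kappa'}a^ib^r\#$. So the $q^n$ words $w_\kappa$ lead the memory of $S_2$ to pairwise different states.

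\end{document}
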